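# Partitions and Discontinuities of Priors That Update Like Polya Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior for a random probability measure is called factorizing if it is generated by independent parameters that remain independent after an observation, and if the conditional mean of the measure given any one parameter varies in a finite-dimensional space. Polya trees are factorizing, but the definition mentions no partition. It is proved that a factorizing prior satisfying a large-support condition always has a tree of partitions across whose boundaries its likelihood factors jump. In consequence, on an open subset of $\mathbb R^k$ or a torus, no factorizing prior with full weak support is carried by continuous densities or gives two observations a continuous joint density. Under the same large-support condition, all factorizing priors with one-dimensional parameters are determined. They are trees whose nodes carry closed Lebesgue-null subsets of the line, with one parameter in each gap. Polya trees use two-point sets. The Cantor set gives a conjugate prior on densities that has full weak support, is weakly consistent at every distribution and is not a Polya tree.

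*Key words and phrases.* Nonparametric Bayes, conjugacy, tailfree processes, interlacing, Markov–Krein correspondence.

## 1. Introduction

Ferguson (1973) asked that a nonparametric prior have large support and a manageable posterior. Polya trees [Lavine (1992); Mauldin, Sudderth and Williams (1992)] meet both requirements and, unlike Dirichlet processes, can be carried by densities. Lavine also identified the cost. The tree of partitions shows in the answers, and the predictive densities jump at the boundaries of its cells.

Proposed remedies include Lavine's mixtures of Polya trees, randomized partitions [Paddock, Ruggeri, Lavine and West (2003)], dependent branching probabilities [Nieto-Barajas and Müller (2012)] and ensembles of shifted trees [Randrianarisoa (2022)]. All of them give up the feature that makes a Polya tree easy to use: its parameters are updated one at a time. We ask whether this sacrifice is necessary, and which other priors share the feature.

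Let $\Omega$ be a Polish space, let $\mathscr P$ be a random probability measure on $\Omega$, let $Q=E[\mathscr P]$ and let $\Theta_1,\Theta_2,\ldots$ be a sample from $\mathscr P$. We write $fR$ for the measure with density $f$ with respect to $R$.

**Definition 1.** $\mathscr P$ is *factorizing* if there are finitely or countably many random elements $Y_1,Y_2,\ldots$ of Polish spaces, called parameters, such that the following hold:

(i) the $Y_j$ are independent and $\mathscr P$ is a measurable function of them;

(ii) the $Y_j$ are conditionally independent given $\Theta_1$;

(iii) for every $j$, $E[\mathscr P\mid Y_j]$ lies almost surely in a fixed finite-dimensional affine space of signed measures.

The smallest possible dimension in (iii) is called the *dimension* $d_j$ of $Y_j$. No bound on the $d_j$ is assumed, and no parametric form is assumed for the distribution $H_j$ of $Y_j$. Polya trees are factorizing, with $d_j\le1$. So is every process that is tailfree with respect to finite partitions, with one parameter for each level. For priors with full support in the space of densities, the linear structure in (iii) is automatic (Proposition 1).

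Lemma 1 will show that

$$E[\mathscr P\mid Y_j]=\varphi_jQ,\qquad \varphi_j(\theta)=\varphi_j(\theta,Y_j)=1+Z_j\cdot\Phi_j(\theta),\tag{1}$$

where $\Phi_j:\Omega\to\mathbb R^{d_j}$ is bounded and $Z_j$ is a function of $Y_j$. The *factor* $\varphi_j(\theta,\cdot)$ is the likelihood used to update $Y_j$. Put $\Phi=(\Phi_1,\Phi_2,\ldots)$, and let $X$ be the support of $Q\Phi^{-1}$ in $\prod_j\mathbb R^{d_j}$. It is compact and metrizable.

**Definition 2.** A factorizing $\mathscr P$ is *saturated* if the weak support of the law of $\mathscr P\Phi^{-1}$ contains every probability measure on $X$.

This is our large-support condition. Polya trees with positive Beta parameters satisfy it. It follows from full support in total variation, and from full weak support when the factors are almost everywhere continuous (Lemma 2).

The results are as follows.

1. If $\mathscr P$ is factorizing and saturated, then $X$ is totally disconnected. The prior therefore has a tree of partitions across which its factors jump, whether or not a tree was used to construct it (Theorem 1).
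2. On an open subset of $\mathbb R^k$ or a torus, a factorizing prior with full weak support cannot be carried by continuous densities, and cannot give $(\Theta_1,\Theta_2)$ a continuous density. On a torus it cannot be both translation invariant and carried by densities (Theorem 2).
3. The saturated factorizing priors with one-dimensional parameters are exactly the saturated members of an explicit class, which we call interlacing trees (Theorem 3).
4. That class contains a prior on densities which is not a Polya tree for any choice of partitions, yet has full weak support and is weakly consistent at every distribution (Theorem 4).

The closest earlier results are those of Fabius (1973) and Doksum (1974), discussed by Ferguson (1974). They single out the Dirichlet process, apart from trivial cases, as the tailfree process that does not depend on its partitions. Geiger and Heckerman (1997) characterize the Dirichlet distribution by parameter independence. In these results the parameters are taken from the start to be conditional probabilities of cells. Here the parameters are unspecified, and the partition is a conclusion. Likelihood factorizations in parametric models are treated by Barndorff-Nielsen (1978) and Cox and Wermuth (1999). Consistency at every distribution is the property for which Freedman (1963) and Fabius (1964) introduced tailfree priors.

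Several of our tools are classical. The boundary phase used in Theorem 1 is Krein's spectral shift function; see Aronszajn and Donoghue (1956) and Gesztesy and Tsekanovskii (2000). The parametrization in Theorem 4 is a case of the Markov–Krein correspondence [Kerov (1998)], which appears in a different role in the theory of Dirichlet means [Cifarelli and Regazzini (1990)]. On a finite sample space, after taking square roots of probabilities, the parameters of Theorem 3 become the elliptic and polyspherical coordinates on the sphere and their hybrids [Kalnins and Miller (1986); Schöbel and Veselov (2015)].

We do not classify the priors having some $d_j>1$, although Theorems 1 and 2 apply to them.

## 2. Theory

This section derives the product form of a factorizing prior, extracts an algebraic identity from saturation, and uses the identity to prove Theorems 1–3. Except in Proposition 1 and Theorem 3(a), $\mathscr P$ is assumed to be factorizing.

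### 2.1. *Updating*

For a finite set $F$ of indices, let $\mathscr R_F=E[\mathscr P\mid Y_j,\ j\notin F]$.

**Lemma 1.** (a) *Representation* (1) *holds. The coordinates of $\Phi_j$ are bounded, have $Q$-mean zero and span a $d_j$-dimensional subspace $V_j$ of $L^2(Q)$. The vector $Z_j$ is bounded, with mean zero and nonsingular covariance.*

(b) *Almost surely,*

$$\mathscr P=\Big(\prod_{j\in F}\varphi_j\Big)\mathscr R_F.\tag{2}$$

*If $Q_N=(\prod_{j\le N}\varphi_j)Q$, then for every bounded measurable $h$,*

$$\int h\,dQ_N\to\int h\,d\mathscr P\quad\text{almost surely.}\tag{3}$$

(c) *If $F$ is nonempty and $v_j\in V_j$, then*

$$\int\prod_{j\in F}v_j\,dQ=0.\tag{4}$$

(d) *Given $\Theta_1=\theta_1,\ldots,\Theta_n=\theta_n$, the $Y_j$ are independent, with distributions proportional to $\prod_{i\le n}\varphi_j(\theta_i,y)H_j(dy)$.*

**Proof.** The measure $E[\mathscr P\mid Y_j]$ is a bounded random vector in a finite-dimensional space. Its mean $Q$ lies in the relative interior of the convex hull of its support, and this hull consists of probability measures. So for each direction $\mu$ of the affine hull there is an $\eta>0$ with $Q\pm\eta\mu\ge0$. Hence $\mu$ has a bounded density with respect to $Q$. Choosing a basis of directions gives (a).

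The conditional distribution of $Y_j$ given $\Theta_1=\theta$ is $\varphi_j(\theta,y)H_j(dy)$. By (ii), the joint law of $\Theta_1$ and all the parameters is therefore

$$\prod_{j\in F}\varphi_j(\theta,y_j)H_j(dy_j)\ \mathscr R_F(d\theta)\prod_{j\notin F}H_j(dy_j).$$

Conditioning on the parameters gives (2). Averaging over the parameters outside $F$ gives $E[\mathscr P\mid Y_j,\ j\in F]=(\prod_F\varphi_j)Q$, and (3) follows by martingale convergence.

The total mass $\int\prod_F(1+Z_j\cdot\Phi_j)\,dQ$ is almost surely 1 and is affine in each $Z_j$. The $Z_j$ are independent and none is carried by a hyperplane, so this polynomial is identically 1. That proves (c).

By (2), the joint law of $(Y_j)_{j\in F}$ and $n$ observations is

$$\prod_{j\in F}\Big[\prod_{i\le n}\varphi_j(\theta_i,y_j)H_j(dy_j)\Big]\,E[\mathscr R_F^{\,n}](d\theta_1\cdots d\theta_n),$$

which proves (d). □

Property (4) is the multiplicative orthogonality of Alexits (1961). By (3), parameters of dimension zero have no effect on $\mathscr P$, and we discard them. Changing $\Phi$ on a $Q$-null set is also harmless.

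The next result explains the form of condition (iii).

**Proposition 1.** *Assume only* (i) *and* (ii). *Suppose that $\mathscr P\ll Q$ almost surely and that every $Q$-density belongs to the $L^1(Q)$ support of $d\mathscr P/dQ$. Then the $L^1(Q)$ support of $\varphi_j=dE[\mathscr P\mid Y_j]/dQ$ is convex. In particular,* (iii) *holds if these supports have finite Hausdorff dimension.*

The last condition holds, for instance, if each $Y_j$ ranges over a compact Euclidean set and $y\mapsto\varphi_j(\cdot,y)$ is Lipschitz in $L^1(Q)$.

**Proof.** Let $r=d\mathscr R_{\{j\}}/dQ$. As in (2), $d\mathscr P/dQ=\varphi_jr$. By Fubini's theorem, $H_j$-almost every $y$ satisfies $\int\varphi_j(\cdot,y)r\,dQ=1$ almost surely. Let $g$ be the average of $\varphi_j(\cdot,y)$ over two such values of $y$. Then $\int gr\,dQ=1$ almost surely.

Choose realizations $(a_n,r_n)$ of $(\varphi_j,r)$ such that $a_n$ is in the support of $\varphi_j$, $\int gr_n\,dQ=1$, and $a_nr_n\to g$ in $L^1(Q)$. Then

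$$\int(\sqrt{a_n}-\sqrt{gr_n})^2dQ=2-2\int\sqrt{ga_nr_n}\,dQ\to0 .$$

Along a subsequence, almost everywhere, the difference of $\sqrt{a_n}$ and $\sqrt{gr_n}$ tends to 0 and their product tends to $g$. So $a_n\to g$ almost everywhere, and in $L^1(Q)$ by Scheffé's lemma. The support is therefore closed under midpoints, and hence convex. A convex set of infinite linear dimension contains simplices of every dimension. □

### 2.2. *Consequences of large support*

**Lemma 2.** *Each of the following implies that $\mathscr P$ is saturated:*

(a) *$\mathscr P$ has full weak support, and every $\Phi_j$ has a version that is continuous at $Q$-almost every point.*

(b) *For every finite partition $A_1,\ldots,A_m$ into sets of positive $Q$-measure, the support of $(\mathscr P(A_1),\ldots,\mathscr P(A_m))$ is the whole simplex.*

Condition (b) holds if the total variation support contains all bounded $Q$-densities.

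**Proof.** The measures $(fQ)\Phi^{-1}$, with $f$ a bounded density, are weakly dense among the probability measures on $X$. It suffices to show that they are in the support. Under (a), the map $P\mapsto P\Phi^{-1}$ is weakly continuous at $fQ$. Under (b), approximate finitely many functions $h\circ\Phi$, $h\in C(X)$, uniformly by step functions on a common partition. □

In the rest of this subsection and in the next we transfer all measures to $X$. Thus the elements of $V_j$ are continuous functions on a compact space, and $Q$ has full support. Let

$$K_j=\{1+v:\ v\in V_j,\ 1+v\ge0\}.$$

This set is closed, finite-dimensional and bounded in $L^1(Q)$, so it is compact in the uniform norm.

Let $\mathscr D$ be the set of measures $(\prod_{j\in F}b_j)Q$ with $F$ finite and each $b_j\in K_j$ strictly positive. By (4) these are probability measures. Let $\mathscr D_i$ consist of those with $i\notin F$. By (3), $\mathscr P$ is almost surely in the weak closure of $\mathscr D$. Saturation therefore implies that $\mathscr D$ is weakly dense among the probability measures on $X$.

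Call a probability measure on $X$ *$i$-centered* if, under it, $\Phi_i$ has mean zero and nonsingular covariance. Every element of $\mathscr D_i$ is $i$-centered.

**Lemma 3.** *Let $\mathscr P$ be saturated.*

(a) *If $i\ne j$, $u\in V_i$ and $v\in V_j$, then $uv\in V_i+V_j$.*

(b) *Every $i$-centered measure is a weak limit of elements of $\mathscr D_i$.*

**Proof.** (a) Let $L$ be the span of $1$, $V_i$, $V_j$ and the products $uv$. Let $f\in L$ be strictly positive with $\int f\,dQ=1$. There are $a_n\in K_i$, $b_n\in K_j$ and $R_n\in\mathscr D$, involving neither $i$ nor $j$, such that $a_nb_nR_n\to fQ$.

Along a subsequence, $a_n\to a$ and $b_n\to b$ uniformly and $R_n\to R$ weakly. With $g=ab$ we have $gR=fQ$, so $g>0$ $Q$-almost everywhere. By (4), $\int g\,dQ=1$ and $\int f\,dR_n=1$. Hence

$$\int\frac{(f-g)^2}{g}\,dQ=\int_{\{g>0\}}f\,dR-1\le0,$$

and $f=ab$.

A polynomial map on $\mathbb R^{d_i+d_j}$ therefore covers a nonempty open subset of an affine space of dimension $\dim L-1$. This gives $\dim L\le1+d_i+d_j$. Since $L$ contains the mutually orthogonal spaces $\mathbb R$, $V_i$ and $V_j$, it is their sum. Finally, $uv$ has mean zero.

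(b) Let $\nu$ be $i$-centered, and take $a_n\in K_i$ and $R_n\in\mathscr D_i$ with $a_nR_n\to\nu$. Passing to a subsequence as before gives $aR=\nu$. Then $\int a^{-1}d\nu\le1=\int a\,d\nu$, so $\int(a-1)^2a^{-1}d\nu\le0$. Thus $a=1$ $\nu$-almost everywhere. Nonsingularity of the covariance forces $a\equiv1$, and $R_n\to\nu$. □

### 2.3. *The partition*

**Theorem 1.** *Let $\mathscr P$ be factorizing and saturated. Then $X$ is totally disconnected. Consequently, after $\Phi$ is changed on a $Q$-null set, there is a binary tree of partitions $\{\pi_m\}$ of $\Omega$, with degenerate splits allowed, such that the following hold:*

(i) *for each $j$, the largest oscillation of $\Phi_j$ on a cell of $\pi_m$ tends to 0 as $m\to\infty$;*

(ii) *for any two distinct cells $B,B'$ of $\pi_m$ there are $N$ and $\delta>0$ such that*

$$\max_{j\le N}|\Phi_j(\theta)-\Phi_j(\theta')|\ge\delta\qquad\text{for all }\theta\in B,\ \theta'\in B'.$$

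The proof attaches a phase function to each centered measure. Multiplying the measure by a factor changes the phase by integers, and a compactness argument preserves this property under weak limits. A continuum in $X$ would yield a measure whose phase is not integer-valued.

We use four standard facts.

- A bounded harmonic function on the upper half-plane has vertical boundary limits almost everywhere and is their Poisson integral.
- If $g$ is real, bounded, measurable and compactly supported, then $\int g(t)(t-z)^{-1}dt$ has a finite vertical limit at almost every real $x$, with imaginary part $\pi g(x)$. For these two facts see Garnett (1981), Chapters I and III.
- In a compact connected metric space with more than one point, every neighborhood of a point contains a compact connected set with more than one point [Nadler (1992), Chapter V].
- A continuous surjection between compact metric spaces has a Borel right inverse [Parthasarathy (1967), Chapter I].

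We also need a lemma on determinants.

**Lemma 4.** *Let $v_1,\ldots,v_m$ span $\mathbb R^d$, let $p_r>0$, and suppose that $\sum_{r\in I}p_rv_r\ne0$ for every nonempty $I$. Then there is a $c\in\mathbb R^d$, with all $c\cdot v_r\ne0$, for which $\sum_rp_rv_rv_r^{\mathsf T}/(c\cdot v_r)$ is nonsingular.*

**Proof.** Use induction on $d$, the case $d=0$ being trivial. Choose a basis from the $v_r$. Since $s=\sum_rp_rv_r\ne0$, some $d-1$ of the basis vectors span a hyperplane $H$ that does not contain $s$. The induction hypothesis, applied to the $v_r$ in $H$, gives $c'\in H$ and a nonsingular matrix $N'$ acting on $H$.

Let $e$ be a unit normal to $H$, and put $c=c'+\ell e$. As $\ell\to\infty$, the matrix has the block form

$$\begin{pmatrix}N'+O(\ell^{-1})&O(\ell^{-1})\\O(\ell^{-1})&(e\cdot s)\ell^{-1}+O(\ell^{-2})\end{pmatrix}.$$

Its determinant is $(e\cdot s)\ell^{-1}\det N'+O(\ell^{-2})$, which is nonzero for large $\ell$. □

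**Proof of Theorem 1.** It suffices to show that each $\Phi_i(X)$ is totally disconnected. Take $i=1$, write $d=d_1$, and say "centered" for 1-centered. Let $w=(1,\Phi_1)$, regarded as a column vector. Steps 1–3 hold for an arbitrary fixed $c\in\mathbb R^d$, with $u=c\cdot\Phi_1$.

*Step 1: the phase.* For centered $\nu$ and $\operatorname{Im}z>0$, put

$$M_\nu(z)=\int\frac{ww^{\mathsf T}}{u-z}\,d\nu.$$

This symmetric matrix has positive definite imaginary part, so its $d+1$ eigenvalues lie in the open upper half-plane. Let $\pi h_\nu(z)$ be the sum of their arguments, each taken in $(0,\pi)$. Then $\pi h_\nu$ is a continuous branch of $\arg\det M_\nu$. Hence $h_\nu$ is harmonic, and $0<h_\nu<d+1$. Let $\xi_\nu$ be its boundary function on $\mathbb R$.

As $y\to\infty$, $yM_\nu(\mathrm iy)\to\mathrm i\int ww^{\mathsf T}d\nu$. Therefore $h_\nu(\mathrm iy)\to(d+1)/2$ for every centered $\nu$.

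*Step 2: the effect of one factor.* Fix $j\ne1$ and a strictly positive $b\in K_j$. Let $P_j$ be the orthogonal projection of $L^2(Q)$ onto $V_j$, and define a symmetric operator on $V_j$ by $Av=P_j(uv)$. We allow complex coefficients below.

For a coordinate $a$ of $w$, put $v=(A-z)^{-1}P_j(ab)$. Then

$$ab-(u-z)v=[ab-P_j(ab)]-[uv-Av].$$

By Lemma 3(a), both brackets are linear combinations of the coordinates of $w$. Therefore

$$bw=\Gamma(z)w+(u-z)\mathbf v_z,$$

where the coordinates of $\mathbf v_z$ lie in the complexification of $V_j$. Each entry of the matrix $\Gamma(z)$ is a real polynomial of degree at most $d_j$ divided by $\det(A-z)$.

Suppose that $R\in\mathscr D_1$ does not involve $j$. Then $\int\mathbf v_zw^{\mathsf T}dR=0$ by (4), and so

$$M_{bR}(z)=\Gamma(z)M_R(z).$$

It follows that $h_{bR}-h_R$ is the continuous branch of $\pi^{-1}\arg\det\Gamma$ that vanishes at $\mathrm i\infty$. In particular, it does not depend on $R$.

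Call its boundary function $n_{j,b}$. Since $\det\Gamma$ is a nonzero real rational function, $n_{j,b}$ is an integer-valued step function. It has at most $2(d+1)d_j$ jumps and is bounded by $d+1$ in absolute value. Adding the factors one at a time gives

$$\xi_R-\xi_Q=\sum_{j\in F}n_{j,b_j}\quad\text{a.e.},\qquad R=\Big(\prod_{j\in F}b_j\Big)Q\in\mathscr D_1.\tag{5}$$

*Step 3: every $\xi_\nu$ is integer-valued.* Choose one $b_j$ for each $j\neq1$. For almost every $x$, the sums in (5) are bounded by $d+1$ in absolute value for all finite $F$ simultaneously. Taking the positive and negative terms separately gives

$$\sum_j|n_{j,b_j}(x)|\le2(d+1).$$

Let $\|\cdot\|$ be the $L^1$ norm with respect to the standard Cauchy distribution. Since the $b_j$ can be chosen separately,

$$\sum_{j\ne1}\sup_b\|n_{j,b}\|\le2(d+1).\tag{6}$$

For fixed $j$, the functions $n_{j,b}$ are uniformly bounded and have uniformly bounded variation. By Helly's selection theorem they form a totally bounded set in this norm. By (6), the tails of the sums in (5) are uniformly small. Hence $\{\xi_R-\xi_Q:R\in\mathscr D_1\}$ is totally bounded.

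Let $\nu$ be centered. By Lemma 3(b) there are $R_n\in\mathscr D_1$ with $R_n\to\nu$, and then $h_{R_n}\to h_\nu$ pointwise. A subsequence of $\xi_{R_n}-\xi_Q$ converges in norm to a bounded integer-valued function, whose Poisson integral must be $h_\nu-h_Q$. So $\xi_\nu-\xi_Q$ is integer-valued almost everywhere.

The origin is interior to the convex hull of $\Phi_1(X)$, so there is a finitely supported centered measure $\nu_0$. To obtain one, put small masses on $d+1$ points with affinely independent images, and balance the mean by Carathéodory's theorem. Since $\det M_{\nu_0}$ is a real rational function, $\xi_{\nu_0}$ is integer-valued. Therefore so is $\xi_Q$, and

$$\xi_\nu(x)\in\mathbb Z\ \text{ for almost every }x,\ \text{ for every centered }\nu\text{ and every }c.\tag{7}$$

*Step 4: a continuum contradicts* (7). Suppose that $\Phi_1(X)$ contains a compact connected set $C$ with more than one point. Let the atoms of $\nu_0$ have masses $p_r$ and $\Phi_1$-values $y_r$. Define

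$$N(c,y)=\sum_rp_r\frac{(y_r-y)(y_r-y)^{\mathsf T}}{c\cdot(y_r-y)}.$$

Choose $y_*\in C$ different from the finitely many averages $\sum_Ip_ry_r/\sum_Ip_r$. By Lemma 4 and continuity, there are a nonempty open set $U$ of vectors $c$ and a neighborhood of $y_*$ on whose product $N(c,y)$ is defined and nonsingular.

Take a compact connected $C'\subset C$ in that neighborhood, with more than one point. Then choose $c\in U$ such that $c\cdot y$ is not constant on $C'$. The set $J=\{c\cdot y:y\in C'\}$ is a nondegenerate compact interval containing none of the points $c\cdot y_r$.

Choose a Borel map $\gamma:J\to X$ with $\Phi_1(\gamma(x))\in C'$ and $u(\gamma(x))=x$. Let $\sigma$ be the image under $\gamma$ of Lebesgue measure on $J$. The values of $w$ at the atoms of $\nu_0$ span $\mathbb R^{d+1}$, so some signed measure $\tau$ on those atoms satisfies $\int w\,d\tau=\int w\,d\sigma$. For small $\eta>0$,

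$$\nu_\eta=\nu_0+\eta(\sigma-\tau)$$

is a centered probability measure.

Write $w_x=w(\gamma(x))$. For almost every $x\in J$,

$$M_{\nu_\eta}(x+\mathrm i0)=M_0+\eta M_1+\mathrm i\pi\eta\,w_xw_x^{\mathsf T},$$

where $M_0=M_{\nu_0}(x)$ and $M_1$ are real and do not depend on $\eta$. The last term has rank one, so the imaginary part of the determinant is

$$\pi\eta\,w_x^{\mathsf T}\operatorname{adj}(M_0+\eta M_1)\,w_x .$$

By (7) it vanishes almost everywhere. Letting $\eta\to0$ along a sequence, we obtain $w_x^{\mathsf T}\operatorname{adj}(M_0)w_x=0$ for almost every $x\in J$.

Fix such an $x$ and put $y=\Phi_1(\gamma(x))$. The linear map $L(t,y')=(t,y'-ty)$ has determinant 1 and sends $w_x$ to the first coordinate vector. Hence $w_x^{\mathsf T}\operatorname{adj}(M_0)w_x$ is the first diagonal cofactor of $LM_0L^{\mathsf T}$. That cofactor is $\det N(c,y)$, which is not zero. This contradiction shows that $X$ is totally disconnected.

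*Step 5: the tree.* A totally disconnected compact metric space has a binary tree of partitions into open and closed sets whose diameters tend to 0. Change $\Phi$ on a null set so that $\Phi(\Omega)\subset X$, and pull the tree back to $\Omega$. Uniform continuity of the coordinates gives (i). Disjoint compact subsets of a product have disjoint projections on some finite set of coordinates, which gives (ii). □

### 2.4. *Densities and predictive densities*

Lavine [(1992), Section 2.2] shows how the predictive density of a Polya tree jumps, and his Theorem 6 gives conditions under which mixing restores continuity. The next theorem shows that no other factorizing prior with full weak support can have a continuous joint predictive density.

**Theorem 2.** *Let $\Omega$ be a nonempty open subset of $\mathbb R^k$ or a torus, with Lebesgue measure $\lambda$. Let $\mathscr P$ be factorizing, with full weak support. Then each of the following statements is false:*

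(a) *With probability 1, $\mathscr P$ has a continuous density.*

(b) *The pair $(\Theta_1,\Theta_2)$ has a continuous density.*

(c) *$\Omega$ is a torus, the law of $\mathscr P$ is translation invariant, and $\mathscr P\ll\lambda$ with probability 1.*

*If $\mathscr P$ is also saturated, then* (a) *fails on every nonempty open $O\subset\Omega$, and* (b) *fails on every such $O\times O$.*

**Proof.** Take $O=\Omega$ for the first assertion. We show that each of (a), (b) and (c) implies the following.

(∗) There is an open $O_+\subset O$ with $Q(O\setminus O_+)=0$ on which $Q$ is equivalent to $\lambda$ and every $\Phi_j$ has a continuous version.

Assume (a) on $O$. From a countable base of balls in $O$, select those on which the density of $\mathscr P$ is strictly positive with positive probability, and let $O_+$ be their union. The density almost surely vanishes on $O\setminus O_+$, and $Q$ is equivalent to $\lambda$ on $O_+$.

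Fix a selected ball $B$ and an index $j$. By (2) and Fubini's theorem, there is a value $R$ of $\mathscr R_{\{j\}}$ such that $\varphi_j(\cdot,y)R$ has a continuous density on $O$ for $H_j$-almost every $y$, and one of these densities is strictly positive on $B$. Taking linear combinations shows that $vR$ has a continuous density $r_v$ for every $v\in\mathbb R+V_j$. Since $\varphi_j$ is bounded, $r_1>0$ on $B$. Thus $v=r_v/r_1$ almost everywhere on $B$. These versions agree on overlapping balls, which proves (∗).

For the other two cases, note that each $v\in\mathbb R+V_j$ satisfies

$$vQ=E[W\mathscr P]\tag{8}$$

for a bounded random variable $W$. For $v=1$ take $W=1$, and for $v=c\cdot\Phi_j$ take $W=c\cdot(\operatorname{cov}Z_j)^{-1}Z_j$.

Assume (b) on $O\times O$, with density $g$. Let $f_{\theta,r}$ be the ratio of $\mathscr P$-measure to $\lambda$-measure of the ball with center $\theta$ and radius $r$. Then $E[f_{\theta,r}f_{\theta',r'}]\to g(\theta,\theta')$ locally uniformly as $r,r'\to0$. So $f_{\theta,r}$ converges in mean square, locally uniformly in $\theta$, to a mean-square continuous process $f_\theta$.

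By (8), the averages of $vQ$ over small balls converge locally uniformly to $E[Wf_\theta]$. This function is therefore a continuous density of $vQ$ on $O$. Now (∗) holds with $O_+=\{\theta:E[f_\theta]>0\}$.

Assume (c), with $\lambda$ normalized. Then $Q=\lambda$. Let $\mathscr P_t$ be the translate of $\mathscr P$ by $t$. The measure $E|\mathscr P_t-\mathscr P|$ is translation invariant, so it equals $\omega(t)\lambda$ for a number $\omega(t)$. Absolute continuity and dominated convergence give $\omega(t)\to0$ as $t\to0$. By (8),

$$\|v(\cdot-t)-v\|_\infty\le\|W\|_\infty\,\omega(t).$$

The mollifications of $v$ therefore converge uniformly, and (∗) holds.

If $O=\Omega$, then (∗) and Lemma 2(a) show that $\mathscr P$ is saturated. So Theorem 1 applies in all cases. Full weak support gives $Q(O)>0$, and hence $O_+$ contains a ball $B$. The continuous version of $\Phi$ maps $B$ into the totally disconnected set $X$, so it is constant on $B$.

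By (3), for every ball $B'\subset B$,

$$\mathscr P(B')=\mathscr P(B)\,Q(B')/Q(B)\quad\text{almost surely.}$$

For small $B'$ this is at most $1/2$. But $\{P:P(B')>1/2\}$ is nonempty and weakly open, which contradicts full support. □

### 2.5. *Constructing the priors with one-dimensional parameters*

A *gap* of a closed set $\Lambda\subset\mathbb R$ is a bounded component of its complement. Relations between subsets of $\Omega$ are understood up to $Q$-null sets.

**Definition 3.** A random probability measure $\mathscr P$ is an *interlacing tree* if (3) holds for a probability measure $Q$ and factors $\varphi_j$ constructed as follows.

(i) There is a countable family of sets $B$ of positive $Q$-measure, called cells, each carrying a measurable function $T_B:B\to\mathbb R$. Two distinct cells are disjoint, or else one lies in a level set of the other's function. Let $\Lambda_B$ be the support of the distribution of $T_B$ under $Q(\cdot\mid B)$.

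(ii) Each index $j$ is assigned a cell $B$ and a gap $(l_j,r_j)$ of $\Lambda_B$. Distinct indices receive distinct pairs, and every cell is used. The gap contains a point $t_j$ with

$$\int_B\frac{dQ}{T_B-t_j}=0.\tag{9}$$

(iii) There are independent nondegenerate random variables $S_j\in[l_j,r_j]$ with means $t_j$, and

$$\varphi_j=\frac{T_B-S_j}{T_B-t_j}\ \text{ on the cell }B\text{ of }j,\qquad\varphi_j=1\ \text{ elsewhere.}$$

In Lavine's notation, a Polya tree is the case in which $T_{B_\varepsilon}$ is 0 on $B_{\varepsilon0}$ and 1 on $B_{\varepsilon1}$. Then $\Lambda_B=\{0,1\}$, and the variable in its one gap is the Beta variable $Y_\varepsilon$. In general, an observation $\theta$ in the cell of $j$ multiplies the distribution of $S_j$ by $|T_B(\theta)-s|$, and an observation outside the cell leaves it unchanged.

**Theorem 3.** (a) *Every interlacing tree is factorizing, with one-dimensional parameters $S_j$.*

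(b) *Conversely, let $\mathscr P$ be factorizing and saturated, with every $d_j=1$. Then $\mathscr P$ is an interlacing tree in which $S_j$ is a function of $Y_j$. Moreover, every $\Lambda_B$ has Lebesgue measure zero, and every gap of $\Lambda_B$ is assigned to an index.*

**Proof.** (a) Put $u_j=1_B/(T_B-t_j)$, where $B$ is the cell of $j$. Then $u_j$ is bounded, it has mean zero, and $\varphi_j=1+(t_j-S_j)u_j\ge0$.

Let $i\ne j$. The product $u_iu_j$ is zero if the cells are disjoint. It is a multiple of the inner function if they are strictly nested. It equals $(u_i-u_j)/(t_i-t_j)$ if they coincide. By induction, every product of distinct $u_j$'s is a linear combination of them, and so has mean zero.

Thus the $Q_N$ form a martingale of probability measures. By (3), $\mathscr P$ is a function of the $S_j$ and $Q_N=E[\mathscr P\mid S_1,\ldots,S_N]$. Given $\Theta_1=\theta$, the density of $(S_1,\ldots,S_N)$ with respect to its prior is the product $\prod_{j\le N}\varphi_j(\theta,s_j)$. This proves (a).

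(b) Let $u_j$ span $V_j$, and put $B_j=\{u_j\ne0\}$. By Lemma 3(a), for $i\ne j$ there are constants $\beta,\beta'$ with

$$u_iu_j=\beta u_j+\beta'u_i.$$

Up to symmetry there are three cases.

- If $\beta=\beta'=0$, then $B_i$ and $B_j$ are disjoint.
- If $\beta\ne0=\beta'$, then $u_i=\beta$ on $B_j$. So $B_j$ lies in a level set of $u_i$ within $B_i$. Also $B_j\ne B_i$, because $u_i$ has mean zero.
- If $\beta\beta'\ne0$, then $B_i=B_j$, and $\beta/u_i+\beta'/u_j=1$ on this set.

Take the distinct sets $B_j$ as cells. For each cell $B$, choose one index $i$ with $B_i=B$ and put $T_B=1/u_i$. By the third case, every $u_j$ with $B_j=B$ equals $1_B/(T_B-t_j)$ for some $t_j$, after rescaling. The first two cases give Definition 3(i).

Since $u_j$ is bounded, $t_j\notin\Lambda_B$. Since $u_j$ has mean zero, (9) holds and $\Lambda_B$ has points on both sides of $t_j$. So $t_j$ lies in a gap $(l_j,r_j)$. The integral in (9) is strictly increasing in $t_j$ within a gap, and the $u_j$ are orthogonal. Distinct indices of a cell therefore have distinct gaps. Put $S_j=t_j-Z_j$. Then $\varphi_j$ has the required form, and $\varphi_j\ge0$ forces $S_j\in[l_j,r_j]$.

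It remains to prove the last sentence of (b). Fix $B$, write $T=T_B$, and put

$$G(z)=\int_B\frac{dQ}{z-T},\qquad\psi_N(z)=\prod_{j\le N:\ B_j=B}\frac{z-S_j}{z-t_j}.$$

By (9) and partial fractions, $\int_B[(T-t_j)(z-T)]^{-1}dQ=G(z)/(z-t_j)$ for nonreal $z$. Expanding $\psi_N$ in partial fractions gives

$$\int_B\frac{\psi_N(T)}{z-T}\,dQ=\psi_N(z)G(z).\tag{10}$$

Factors whose cells strictly contain $B$, or are disjoint from it, are constant on $B$. A finite product of factors whose cells lie strictly inside $B$ is 1 plus a linear combination of their $u_j$'s. Each of these has mean zero and is carried by one level set of $T$, so it integrates to zero against bounded functions of $T$. Consequently

$$\int_B\frac{dQ_N}{\mathrm i-T}=\kappa_N\,\psi_N(\mathrm i)\,G(\mathrm i)\quad\text{for some }\kappa_N\ge0.\tag{11}$$

Let $\omega(dx)=dx/(1+x^2)$, and let $U$ be the union of the assigned gaps of $\Lambda_B$. The argument of $(\mathrm i-S_j)/(\mathrm i-t_j)$ is $\arctan S_j-\arctan t_j$. Hence all values of (11) lie in one fixed closed sector with vertex 0 and opening $\omega(U)$. By (3), so does $\int_B(\mathrm i-T)^{-1}d\mathscr P$, almost surely.

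The integrand $1_B/(\mathrm i-T)=u_i/(\mathrm iu_i-1)$ is a continuous function of $\Phi$. Saturation, applied to point masses, shows that the sector contains $(\mathrm i-x)^{-1}$ for every $x\in\Lambda_B$. The angle between the points corresponding to $x<x'$ is $\omega([x,x'])$. Therefore $\omega(\operatorname{conv}\Lambda_B)\le\omega(U)$, and $\operatorname{conv}\Lambda_B\setminus U$ is Lebesgue null. This set contains $\Lambda_B$ and all the unassigned gaps. □

## 3. Examples

### 3.1. *Three points*

Let $\Omega=\{-1,0,1\}$, let $A$ and $A'$ be independent and uniform on $(0,1)$, and put

$$\mathscr P\{-1\}=\tfrac12(1-A)(1+A'),\qquad\mathscr P\{0\}=AA',\qquad\mathscr P\{1\}=\tfrac12(1+A)(1-A').$$

This is an interlacing tree with one cell, $T(x)=x$, $S_1=-A$ and $S_2=A'$. After counts $n_-,n_0,n_+$, the parameters are independent, with densities proportional to

$$(1-a)^{n_-}a^{n_0}(1+a)^{n_+}\qquad\text{and}\qquad(1+a)^{n_-}a^{n_0}(1-a)^{n_+}.$$

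The initial predictive distribution is $(3/8,1/4,3/8)$. After $\Theta_1=1$, the posterior means are $5/9$ and $1/3$. Substituting them in the first display gives the predictive distribution $(8/27,5/27,14/27)$.

### 3.2. *A conjugate prior on densities that is not a Polya tree*

Let $C\subset[0,1]$ be the middle-thirds Cantor set. Enumerate its gaps as $(l_j,r_j)$, with midpoints $t_j$, and say that a gap has level $m$ if its length is $3^{-m}$. Choose $\alpha_m\ge1$ with $\sum_m1/\alpha_m<\infty$. This is the summability condition of Kraft (1964), and Lavine's choice $\alpha_m=m^2$ satisfies it.

Let the $S_j$ be independent, with $(S_j-l_j)/(r_j-l_j)\sim\mathrm{Beta}(\alpha_m,\alpha_m)$ for a gap of level $m$. For $s\in\prod_j[l_j,r_j]$, define $P_s$ by

$$G_s(z)=\int\frac{P_s(dx)}{z-x}=\frac1z\prod_j\frac{z-s_j}{z-r_j},\qquad z\in\mathbb C\setminus C.\tag{12}$$

**Theorem 4.** *Formula* (12) *defines a random probability measure $\mathscr P=P_S$ on $C$, and the following hold:*

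(a) *$\mathscr P$ has full weak support and is an interlacing tree with one cell and $T(x)=x$.*

(b) *$Q=P_t$ has no atoms, and $\mathscr P\ll Q$ with probability 1.*

(c) *Given $\theta_1,\ldots,\theta_n$, the $S_j$ are independent, with distributions proportional to $\prod_i|\theta_i-s|\,H_j(ds)$. The predictive distribution is $P_{\hat s}$, where $\hat s$ is the vector of posterior means. For every probability measure $P_0$ on $C$, this posterior concentrates on each weak neighborhood of $P_0$, almost surely under sampling from $P_0$.*

(d) *$\mathscr P$ is not a Polya tree with respect to any tree of partitions.*

**Proof.** (a) The zeros and poles of a partial product in (12) interlace. Its residues are therefore nonnegative and sum to 1, so it is the transform of a probability measure on $C$. Since $\sum_j(r_j-l_j)=1$, the product converges locally uniformly off $C$, uniformly in $s$. Thus $P_s$ exists and is weakly continuous in $s$.

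Let $P$ be finitely supported on $C$, with transform $G$. The zeros of $G$ interlace its poles, and factoring $G$ gives

$$G(z)=\frac1z\exp\int_0^1\frac{1\{G(x)<0\}}{z-x}\,dx,\qquad\operatorname{Im}z>0.$$

The function $G$ decreases on each gap, so $\{G<0\}$ meets the $j$th gap in an interval $(s_j,r_j)$. Because $C$ is Lebesgue null, $P=P_s$. The image of $s\mapsto P_s$ is compact and dense, and hence contains every probability measure on $C$. It follows that $\mathscr P$ has full weak support and that $Q$ has support $C$.

Taking conditional expectations in (12) replaces each integrated $S_j$ by $t_j$. In particular $Q=P_t$, and $G_t(t_j)=0$, which is (9). The transform of $E[\mathscr P\mid S_1,\ldots,S_N]$ is $\psi_NG_t$. Identity (10), which used only (9), shows that this measure is $\psi_NQ$. Martingale convergence gives (3).

(b) Fix $x\in C$. At each level $m$, take the gap in the middle of the construction interval of length $3^{-(m-1)}$ that contains $x$. If $s_j$ is the endpoint of this gap farther from $x$, then $(x-s_j)/(x-t_j)\ge4/3$. Making this choice at $N$ levels, and keeping $s_j=t_j$ elsewhere, gives a probability measure with mass at least $(4/3)^NQ\{x\}$ at $x$. Hence $Q\{x\}=0$.

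Write $u_j(x)=1/(x-t_j)$. For a gap of level $m$, put $\sigma_j^2=\operatorname{var}S_j=9^{-m}/(8\alpha_m+4)$. The midpoints of level $m$ are at least $3^{-m}$ apart and at least $3^{-m}/2$ from $C$. So, for $x\in C$,

$$\sigma_j^2u_j(x)^2\le\frac13,\qquad\sum_{j\text{ of level }m}\sigma_j^2u_j(x)^2\le\frac{2\sum_{n\ge0}(n+\frac12)^{-2}}{8\alpha_m+4}\le\frac2{\alpha_m}.\tag{13}$$

Thus $E[\psi_N(x)^2]=\prod_{j\le N}(1+\sigma_j^2u_j(x)^2)$ is bounded in $N$ and $x$. The martingale $\psi_N$ converges in $L^2(\Pr\times Q)$, and its limit is $d\mathscr P/dQ$.

(c) The posterior is given by Lemma 1(d), and the predictive distribution follows by taking posterior expectations in (12).

Write $P_0=P_{s^0}$. By (12), $G_{s^0}$ is positive on $(l_j,s_j^0)$ and negative on $(s_j^0,r_j)$. The log-likelihood $L_n(s)=\sum_i\log|\theta_i-s|$ is concave on the $j$th gap. By the strong law, almost surely, $L_n'(s)/n\to G_{s^0}(s)$ at every rational $s$ in every gap.

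Take rationals $s_j^0<x_1<x_2<x_3<r_j$. For some $\delta>0$ and all large $n$, $L_n'\le-\delta n$ on $[x_1,r_j)$. The posterior probability of $[x_3,r_j]$ is then at most

$$e^{-\delta n(x_3-x_2)}/H_j([x_1,x_2])\to0.$$

The same argument applies to the left of $s_j^0$. So the posterior of $S$ concentrates at $s^0$ in the product topology, and continuity of $s\mapsto P_s$ gives consistency.

(d) The density of $(\Theta_1,\Theta_2)$ with respect to $Q\times Q$ is

$$k(x,y)=\prod_j\big(1+\sigma_j^2u_j(x)u_j(y)\big),$$

which is continuous on $C\times C$ by (13).

Suppose that $\mathscr P$ is a Polya tree. Its first split into two sets of positive $Q$-measure gives a set $A$ with $0<Q(A)<1$. The splitting variable and the two subtrees are independent, so $k$ is almost everywhere constant on $A\times A^c$. By continuity it is constant on $D\times D'$, where $D$ and $D'$ are the supports of the restrictions of $Q$ to $A$ and $A^c$. These sets cover $C$ and have no isolated points. By symmetry, assume that $0\in D'$.

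Fix $x\in D$ with $x>0$, and let $x'\in D\setminus\{x\}$. By the mean value theorem and (13),

$$0=\frac{\log k(x,0)-\log k(x',0)}{x-x'}=\sum_j\frac{\sigma_j^2\,u_j(x)u_j(x')}{\zeta_j\,t_j},\qquad\zeta_j\in[\tfrac23,\tfrac43].$$

We have $u_j(x)/t_j=(u_j(x)-u_j(0))/x$. By (13) and the Cauchy–Schwarz inequality, the absolute values of the terms of level $m$ therefore sum to at most $6/(x\alpha_m)$, uniformly in $x'$. As $x'\to x$, each individual term has a strictly positive lower limit. The sum is thus positive for $x'$ near $x$, a contradiction. □

The prior transfers to the unit interval. The distribution function of $Q$ maps $C$ continuously onto $[0,1]$, is one-to-one outside a countable set, and carries $Q$ to Lebesgue measure. Let $T:[0,1]\to C$ be the quantile function of $Q$. The image of $\mathscr P$ has the Lebesgue density

$$f(\theta)=\prod_j\frac{T(\theta)-S_j}{T(\theta)-t_j}.$$

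Applying Theorem 4 to the observations $T(\Theta_i)$ shows that this prior has full weak support, is weakly consistent at every distribution on $[0,1]$ and is not a Polya tree. Each posterior density of an $S_j$ is a rescaled Beta density times a polynomial, so each $\hat s_j$ is a ratio of finite sums of Beta integrals.

Every observation updates every parameter, and the construction has only one cell. Nevertheless the partition of Theorem 1 is present, because $T$ jumps across each gap of $C$.

### 3.3. *Riesz products*

The support assumption cannot be removed from Theorems 1 and 2. On the circle, let the $Y_j$ be independent and uniform, and let $\mathscr P$ have density

$$\frac1{2\pi}\prod_{j\ge1}\big(1+2^{-j^2}\cos(3^j\theta+Y_j)\big).$$

Products of cosines with distinct frequencies $3^j$ have mean zero, so $\mathscr P$ is factorizing, with every $d_j=2$. Its law is rotation invariant, and its densities are positive and infinitely differentiable. But $\int\cos\theta\,d\mathscr P=0$ with probability 1, so it does not have full weak support.
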